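# Dempster-Shafer Belief Networks From Data: Recovery Without Faithfulness and Beyond Markov Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek proved that an adjacency test and a head-to-head test recover the Markov equivalence class of a Dempster-Shafer belief network, provided the belief function is faithful to some dag. We consider networks whose conditionals are genuine belief functions and whose joint belief function gives positive mass to total ignorance. For these networks we remove the faithfulness assumption and strengthen the conclusion. A single node-removal principle, applied greedily, produces exactly the dags that carry the belief function. If nodes have at most $k$ parents, it needs only marginals of $2k+1$ variables. For almost all conditionals, and for every uniformly discounted Bayesian network, it determines the dag itself with all edges oriented. We give sample bounds and show that hidden common causes are almost always detected.

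**Keywords:** Dempster-Shafer belief network; structure learning; conditional belief function; identifiability; hidden variables.

## 1 Introduction

A joint belief function [18] in more than a few variables is too large to store. The local computations of Shenoy and Shafer [19] avoid storing it when a factorization is known, for instance along a directed acyclic graph (dag). The task is then to find the dag from data.

Kłopotek [10] addressed this task with the method of Spirtes, Glymour and Scheines [20]. His main theorem assumes faithfulness: the independences of the belief function must be exactly the d-separations of some dag. His tests range over all conditioning sets. Their outcome is a Markov equivalence class, which may contain as many as $n!$ dags on $n$ variables.

We show that all three limitations can be removed for networks with *proper* conditionals, the standard directed model of [2, 8, 9], when the whole frame has positive mass. The main result consists of Theorems 4 and 6.

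- With no faithfulness assumption, greedy removal of nodes decides whether a network with at most $k$ parents per node exists, and its possible outputs are exactly the dags of these networks. If one exists, $O(n^{2k+1})$ operations on small marginals find one.
- For almost all conditionals on any dag, Kłopotek's theorem applies and yields the equivalence class, while the removal principle yields the dag itself.

Neither hypothesis can simply be dropped, as Section 6 shows.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the structural properties we need. Section 5 gives the algorithm and its guarantees. Section 6 treats hidden variables and the limits of the method, and Section 7 concludes.

## 2 Formal Definitions From the Dempster-Shafer Theory

Let $V$ be a set of $n$ variables with domains $\Xi_v$, where $2\le|\Xi_v|\le d$. Two values in each domain are named $0$ and $1$. Put $\Xi=\prod_v\Xi_v$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

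For $A\subseteq\Xi$ and $U\subseteq V$, let $A^{\downarrow U}$ be the set of all $x\in\Xi$ that agree on $U$ with some element of $A$. Projections are thus kept as cylinders in $\Xi$. We say that $A$ *lives on* $U$ if $A^{\downarrow U}=A$.

**Definition 1.** A *valuation* is a real function $q$ on the nonempty subsets of $\Xi$. Its *masses* are the unique numbers $m_q(B)$ with $q(A)=\sum_{B\supseteq A}m_q(B)$. Sets of nonzero mass are *focal*. The *marginal* $q^{\downarrow U}$ is obtained by moving the mass of each $B$ to $B^{\downarrow U}$. The valuation *lives on* $U$ if all its focal sets do.

By Möbius inversion, $q$ lives on $U$ iff $q(A)$ depends only on $A^{\downarrow U}$. Products and quotients therefore preserve this property. A valuation living on both $U$ and $U'$ lives on $U\cap U'$.

The pointwise product has masses $m_{pq}(C)=\sum_{A\cap B=C}m_p(A)m_q(B)$. This is Dempster's rule before normalization. The Shenoy-Shafer rules read

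$$(q^{\downarrow U})^{\downarrow U'}=q^{\downarrow U\cap U'},\tag{1}$$

$$(pq)^{\downarrow U}=p\,q^{\downarrow U}\quad\text{if $p$ lives on $U$}.\tag{2}$$

They follow by linearity from the same identities for sets, so they hold for signed masses too.

**Definition 2.** A *belief function* is a valuation $Q$ whose masses are nonnegative and sum to one. It is *non-dogmatic* if $Q(\Xi)>0$.

Thus we identify a belief function with its commonality function. Its masses are the law of a random nonempty set $F$, and $Q(A)=\Pr(A\subseteq F)$. The vacuous belief function is the constant $1$. We write $Q_U=Q^{\downarrow U}$, so $Q_\emptyset=1$. If $Q$ is non-dogmatic, every $Q_U$ is strictly positive.

By *data* we mean independent copies of $F$. This agrees with the frequentist reading in [10], where each object supplies a set of configurations.

## 3 Conditionality and Network Recovery in the Literature

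### 3.1 The Conditionals of Cano, Delgado and Moral

The following notion comes from [2]. Jiroušek, Kratochvíl and Shenoy develop it further in [8, 9].

**Definition 3.** Let $i\notin P$. A *proper conditional for $i$ given $P$* is a belief function $K$ that lives on $P+i$ and satisfies $K^{\downarrow V-i}=1$.

Every focal set $R$ of $K$ allows at least one value of $x_i$ for each configuration of the other variables. Hence

$$(G\cap R)^{\downarrow V-i}=G\quad\text{whenever $G$ lives on $V-i$}.\tag{3}$$

Such a combination produces no conflict and needs no normalization.

A probability table gives a proper conditional by Smets' embedding (see [8]). One draws a value of $x_i$ independently for each parent configuration and takes the graph of the resulting random function. If this is done at every node of a Bayesian network, the graphs meet in a single random point, whose law is that of the network.

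### 3.2 Kłopotek's Conditionals and Principles

Kłopotek [10] allows conditionals with negative masses. For non-dogmatic $Q$ they are, up to normalization, the quotients $Q_{P+i}/Q_P$. His networks form a larger class than those with proper conditionals [11]. For non-dogmatic $Q$, disjoint sets $X,Y$ are independent given $Z$ when

$$Q_{X\cup Y\cup Z}\,Q_Z=Q_{X\cup Z}\,Q_{Y\cup Z}.\tag{4}$$

His Principle I joins two variables that no conditioning set makes independent. Principle II finds the head-to-head meetings. Principle III asks that independence coincide with d-separation. His main theorem says that, when some dag satisfies Principle III, the dags satisfying it are those obtained from Principles I and II.

Heuristic learning methods have also been studied for trees and polytrees [13] and for compositional models [7].

### 3.3 Probabilistic Results

For probability distributions, faithfulness has been characterized [17] and weakened [21]. Franquesa Monés, Zhang and Uhler [4] recover the equivalence class with $n^{O(s)}$ independence tests and prove that $2^{\Omega(s)}$ are necessary. Here $s$ is the size of the largest undirected clique of the essential graph. Independence tests cannot distinguish members of one class [22].

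The full dag is identifiable in some other models. Examples are Gaussian models with equal error variances [15], additive noise models [16], and exchangeable data with independent mechanisms [6]. We know of no such result for belief functions.

We borrow two devices from this literature. Building a dag by removing terminal nodes appears in [3, 10, 16]. The polynomial argument for statements about almost all parameters is as in Meek [14].

## 4 Proper Belief Networks: Definition and Properties

**Definition 4.** A dag $D$ on $W\subseteq V$ *carries* $Q_W$ if $Q_W=\prod_{v\in W}K_v$, where each $K_v$ is a proper conditional for $v$ given its parents $\mathrm{pa}(v)$. The dag with these conditionals is a *proper network*.

By (3), any such product is a belief function. It is non-dogmatic iff $K_v(\Xi)>0$ for all $v$.

**Definition 5.** Let $i\in W$ and $P\subseteq W-i$. The node $i$ is *removable from $W$ with parents $P$*, written $\mathrm{Rem}(i,P,W)$, if $Q_W=Q_{W-i}K$ for some proper conditional $K$ for $i$ given $P$.

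For non-dogmatic $Q$, the conditional $K=Q_W/Q_{W-i}$ is unique and strictly positive. A removable node then has a least parent set.

A set of nodes is called *ancestral* if it contains the parents of all its members.

**Theorem 1.** Let $Q$ be any belief function.

(a) In a proper network, $Q_U=\prod_{v\in U}K_v$ for every ancestral $U$. A dag on $W$ with topological order $v_1,\dots,v_r$ carries $Q_W$ iff $\mathrm{Rem}(v_s,\mathrm{pa}(v_s),\{v_1,\dots,v_s\})$ holds for all $s$.

(b) If $\mathrm{Rem}(i,P,W)$ holds and $P+i\subseteq S\subseteq W$, then $\mathrm{Rem}(i,P,S)$ holds with the same conditional.

(c) Suppose $P+i\subseteq S$ and $\Pr(F^{\downarrow P}=\Xi)>0$. Then $\mathrm{Rem}(i,P,S)$ holds iff

$$\begin{aligned}\Delta_A(i,P,S):={}&\Pr(A\subseteq F^{\downarrow S})\,\Pr(F^{\downarrow P}=\Xi)\\&-\Pr(A\subseteq F^{\downarrow S-i})\,\Pr(A\subseteq F^{\downarrow P+i},\ F^{\downarrow P}=\Xi)\end{aligned}$$

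vanishes for every nonempty $A$ living on $S$.

**Proof.** (a) By (2), marginalizing out a node without children deletes its factor. Repeating this gives the formula and the removability statements. Conversely, these statements telescope to the factorization.

(b) Marginalize $Q_W=Q_{W-i}K$ to $S$ and use (1) and (2).

(c) Let $K^*$ be the law of $F^{\downarrow P+i}$ given $F^{\downarrow P}=\Xi$. It is a proper conditional for $i$ given $P$. The vanishing of all $\Delta_A$ says that $Q_S=Q_{S-i}K^*$.

Conversely, suppose $\mathrm{Rem}(i,P,S)$ holds with conditional $K$. By (b), $F^{\downarrow P+i}$ is distributed as $G\cap R$, where $G\sim Q_P$ and $R\sim K$ are independent. Since $(G\cap R)^{\downarrow P}=G$, we get $K^*=K$. ∎

The next theorem is the key step. It says that removing one node never obstructs the removal of another and never gives it new parents. The proof uses the familiar uniqueness of the stationary law of a Gibbs sampler [5], here applied to signed masses on sets.

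**Theorem 2.** Let $Q$ be non-dogmatic and $i\ne j$. Suppose that $\mathrm{Rem}(i,P_i,W)$ and $\mathrm{Rem}(j,P_j,W)$ hold, with conditionals $K_i$ and $K_j$. Then

$$\mathrm{Rem}(j,P_j-i,W-i)\quad\text{and}\quad\mathrm{Rem}(i,P_i-j,W-j)$$

hold, and their respective conditionals $L$ and $M$ satisfy $LK_i=MK_j$.

**Proof.** Put $U=W-i-j$, $L=Q_{W-i}/Q_U$ and $M=Q_{W-j}/Q_U$. At this point $L$ and $M$ might have negative masses. We have $LK_i=Q_W/Q_U=MK_j$. Rule (2) gives

$$L^{\downarrow U}=1,\qquad M=(LK_i)^{\downarrow V-j},\qquad L=(MK_j)^{\downarrow V-i}.\tag{5}$$

*The masses of $L$ are nonnegative.* Define a Markov chain on the nonempty sets living on $U+j$. From the state $G$, draw independent sets $R_i\sim K_i$ and $R_j\sim K_j$, and move to

$$G'=\big((G\cap R_i)^{\downarrow V-j}\cap R_j\big)^{\downarrow V-i}.$$

Two applications of (3) show that $G'$ is nonempty and $G'^{\downarrow U}=G^{\downarrow U}$. So each class $\mathcal C_B=\{G:G^{\downarrow U}=B\}$ is closed under the chain. By (5), the signed measure $m_L$ is invariant. Hence so is its restriction to each class.

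With probability $\varepsilon=K_i(\Xi)K_j(\Xi)>0$ we have $R_i=R_j=\Xi$, and then $G'=G^{\downarrow U}$. Thus every entry in column $B$ of the transition matrix $\Pi$ on $\mathcal C_B$ is at least $\varepsilon$. If a signed measure $\nu$ has total mass zero, subtracting $\varepsilon$ from this column does not change $\nu\Pi$. Therefore

$$\|\nu\Pi\|_1\le(1-\varepsilon)\|\nu\|_1,$$

and an invariant measure of total mass zero must vanish.

Let $\pi_B$ be a stationary probability on $\mathcal C_B$. It follows that $m_L=m_L(\mathcal C_B)\,\pi_B$ on $\mathcal C_B$. Since $L^{\downarrow U}=1$, the number $m_L(\mathcal C_B)$ is $1$ for $B=\Xi$ and $0$ otherwise. So $m_L=\pi_\Xi$, and $L$ is a proper conditional for $j$ given $U$.

*No new parents appear.* Let $G$ be focal for $L$. Both $L$ and $K_i$ have nonnegative masses, and $\Xi$ is focal for $K_i$. So $G$ is focal for $LK_i=MK_j$. Hence $G=H\cap R$, with $H$ focal for $M$ and $R$ focal for $K_j$.

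The set $H$ lives on $V-j$ and contains $G$. It therefore contains $G^{\downarrow V-j}=\Xi$. So $G=R$, which lives on $P_j+j$. As $G$ also lives on $V-i$, it lives on $P_j-i+j$.

The argument for $M$ is symmetric. ∎

Removability is a statement about the whole of $Q_W$. We now show that small marginals decide it, even when nodes have arbitrarily many children.

**Theorem 3.** Let $Q$ be non-dogmatic, and let $Q_W$ be carried by a dag with at most $k$ parents per node. Let $i\in W$ and $P\subseteq W-i$. Then $\mathrm{Rem}(i,P,W)$ holds iff $\mathrm{Rem}(i,P,(P\cup T)+i)$ holds for all $T\subseteq W-i$ with $|T|\le k$.

**Proof.** Necessity is Theorem 1(b). For sufficiency, note that by Theorem 1(b) all the assumed statements have the same conditional $K=Q_{P+i}/Q_P$. We prove $Q_W=Q_{W-i}K$ by induction on $|W|$. Choose a node $j$ without children in the dag, so that $Q_W=Q_{W-j}K_j$.

Suppose $j=i$, which covers the case $|W|=1$. Take $T=\mathrm{pa}(i)$ and $S=(P\cup T)+i$. Then $K=Q_S/Q_{S-i}=K_j$, and we are done.

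Now suppose $j\ne i$. We claim that there are strictly positive proper conditionals $K'$ for $i$ given $P-j$, and $K_j'$ for $j$ given $\mathrm{pa}(j)-i$, such that $KK_j'=K'K_j$.

If $j\notin P$ and $i\notin\mathrm{pa}(j)$, take $K'=K$ and $K_j'=K_j$. Otherwise the set $T=(\mathrm{pa}(j)+j)\setminus(P+i)$ has at most $k$ elements. Then $i$ is removable from $(P\cup T)+i$ by hypothesis, and so is $j$ by Theorem 1(b). Theorem 2 gives the claim.

It follows that

$$Q_W/K=(Q_{W-j}/K')\,K_j'.\tag{6}$$

The first factor on the right lives on $V-j$, so

$$(Q_W/K)^{\downarrow V-j}=Q_{W-j}/K'.\tag{7}$$

Take any $T\subseteq W-i-j$ with $|T|\le k$, and marginalize (7) to $S=(P\cup T)+i$. Both $K$ and $K'$ live on $S$. By (1) and (2), the left side becomes $(Q_S/K)^{\downarrow V-j}$, which equals $Q_{S-i-j}$ by hypothesis. The right side becomes $Q_{S-j}/K'$.

So the hypothesis of the theorem holds for $i$, $P-j$ and $W-j$, with conditional $K'$. The dag without $j$ carries $Q_{W-j}$. By induction, $Q_{W-j}/K'=Q_{W-i-j}$.

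Now (6) shows that $N=Q_W/K$ lives on $V-i$. Marginalizing $Q_W=NK$ to $V-i$ gives $N=Q_{W-i}$. ∎

## 5 A Principle for Construction of the dag From Data

We replace Principles I and II by one rule.

**Principle R:** A node $i$ may be made a terminal node of $W$, with parents $P$, iff $\mathrm{Rem}(i,P,W)$ holds.

**Removal algorithm** (with parent bound $k$):

1. Start with $W=V$ and no edges.
2. Choose any $i$ and $P$ with $|P|\le k$ that Principle R permits. Draw the edges from $P$ to $i$, and replace $W$ by $W-i$.
3. Repeat step 2 while possible. The run *succeeds* if $W$ becomes empty.

The *minimal version* always uses the least parent set of the chosen node.

**Theorem 4.** Let $Q$ be any non-dogmatic belief function. Let $\Gamma_k$ be the set of dags with at most $k$ parents per node that carry $Q$.

(a) The set of nodes left at the end of a run does not depend on the choices made.

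(b) If $\Gamma_k$ is empty, every run fails. Otherwise every run succeeds, and the possible outputs are exactly the members of $\Gamma_k$.

(c) If $k\ge1$ and $\Gamma_k\ne\emptyset$, the algorithm can be run from the marginals of at most $2k+1$ variables. For fixed $k$ and $d$ it takes $O(n^{2k+1})$ arithmetic operations.

**Proof.** (a) We use induction on the size of the starting set $W$. Consider two runs that begin by removing $i$ and $j$ respectively. If $i=j$, the induction hypothesis applies at once. If $i\ne j$, Theorem 2 permits a step to $W-i-j$ both from $W-i$ and from $W-j$, within the parent bound. By induction, both runs end where the runs from $W-i-j$ end.

(b) By Theorem 1(a), the outputs of successful runs are exactly the members of $\Gamma_k$. By (a), if one run succeeds then all do.

(c) Every reachable set $W$ can be emptied, so $Q_W$ is carried by a dag with at most $k$ parents per node. Thus Theorem 3 applies at every stage.

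Test the at most $n^{2k+1}$ triples $(i,P,T)$ once, using Theorem 1(c). For each pair $(i,P)$, keep a count of the failing sets $T$ that still lie inside $W$. A pair within $W$ is permitted iff its count is zero. Each triple leaves its count at most once. Scanning all pairs at all stages costs $O(n^{k+2})$. ∎

With no parent bound, $n^2$ applications of Principle R suffice. When $|W|=r$, at most $r$ tests with $P=W-i$ find a removable node, and $r-1$ more find its least parent set. The exponential lower bound of [4] does not apply, because Principle R also tests nonnegativity of masses.

We turn to uniqueness.

**Definition 6.** A non-dogmatic proper network on $D$ is *rigid* if, for every ancestral $W$, the statement $\mathrm{Rem}(i,P,W)$ implies that $i$ has no child in $W$ and that $\mathrm{pa}(i)\subseteq P$.

The reverse implication always holds, by Theorem 1(a). In a rigid network every removal leaves an ancestral set and records all parents of the removed node. So **the dags that carry a rigid network are exactly the dags containing $D$**. The minimal version then returns $D$, for any $k$ that bounds the parent sets of $D$.

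To prove rigidity we use two simple laws. Let $C_{uv}$ be the set of all $x$ such that $x_v=0$ if $x_u=0$, and $x_v=1$ otherwise. We read it as "$v$ copies $u$".

**Theorem 5.** Let $i,j\in S$ be distinct and $P\subseteq S-i$. In each of the following cases some $A$ satisfies $|\Delta_A(i,P,S)|\ge1/16$.

(a) $j\notin P$, and $F^{\downarrow S}=C_{ji}$ surely.

(b) $F^{\downarrow S}=R\cap R'$, where $R$ is $\{x_i=0\}$ or $\{x_i\in\{0,1\}\}$, and $R'$ is $C_{ij}$ or $\Xi$, the two choices being fair and independent.

**Proof.** In both cases $\Pr(F^{\downarrow P}=\Xi)\ge1/2$, and all probabilities concerning $F^{\downarrow S}$ are multiples of $1/4$. By Theorem 1(c) it suffices to refute $Q_S=Q_{S-i}K$ for a proper conditional $K$ for $i$ given $P$.

In case (a), $Q_{S-i}=1$. So $K=Q_S$, which does not live on $P+i$.

In case (b), the focal sets of $Q_S$ are

$$\{x_i=x_j=0\},\quad\{x_i=x_j\in\{0,1\}\},\quad\{x_i=0\},\quad\{x_i\in\{0,1\}\}.$$

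The last has projection $\Xi$ on $S-i$, so by (3) it would be focal for $K$. The set $\{x_j=0\}$ is focal for $Q_{S-i}$. The intersection of these two sets would be focal for $Q_S$, but it is not in the list. ∎

The proper conditionals for $v$ given $\mathrm{pa}(v)$ form a simplex. Below, "almost all" and "uniformly random" refer to Lebesgue measure on the product of these simplices. Every probability concerning $F$ is a polynomial of degree at most one in the masses of each $K_v$. Almost all networks are non-dogmatic.

**Theorem 6.** For every dag $D$, almost all proper networks on $D$ are rigid and satisfy Principle III with respect to $D$. For these networks Principles I and II give the Markov equivalence class of $D$, while the minimal removal algorithm gives $D$ itself.

**Proof.** *Rigidity.* Call $(i,P,j)$ *critical* if $P\subseteq V-i$ and $j$ is either a child of $i$ or a parent of $i$ outside $P$. Put $S=P\cup\{i,j\}$, and fix arbitrary conditionals at the nodes outside $S$.

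If $j$ is a parent of $i$, concentrate $K_i$ on $C_{ji}$. If $j$ is a child of $i$, let $K_i$ and $K_j$ be the laws of $R$ and $R'$ in Theorem 5(b). Make all other conditionals in $S$ vacuous.

The sets drawn at the nodes of $S$ now live on $S$. Any assignment to $S$ that satisfies them extends to $V$ in topological order, because each node outside $S$ always has an allowed value. So $F^{\downarrow S}$ has the corresponding law of Theorem 5, whatever the outside conditionals are. We have shown:

> (∗) For each critical triple there is a set $A$ with the following property. For any fixed conditionals outside $S$, the function $g=\Delta_A(i,P,S)$ is a polynomial of degree at most $2|S|$ in the conditionals of $S$, and $\sup|g|\ge1/16$.

Almost everywhere, none of these finitely many polynomials vanishes. Suppose rigidity failed at such a non-dogmatic point. Then $\mathrm{Rem}(i,P,W)$ would hold for some critical triple with $S\subseteq W$. Theorem 1(b,c) would give $g=0$, a contradiction.

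*Principle III.* Suppose $Z$ d-separates $X$ from $Y$, and let $U$ be the least ancestral set containing $X\cup Y\cup Z$. By the moralization criterion [12], $U=U_1\cup U_2$, where $U_1\cap U_2=Z$, $X\subseteq U_1$, $Y\subseteq U_2$, and each set $\mathrm{pa}(v)+v$ with $v\in U$ lies in one part. So $Q_U=pq$, with $p$ living on $U_1$ and $q$ on $U_2$. Rules (1) and (2) give

$$Q_{X'\cup Y'\cup Z}=p^{\downarrow X'\cup Z}\,q^{\downarrow Y'\cup Z}\qquad(X'\subseteq X,\ Y'\subseteq Y),$$

and (4) follows.

Suppose $Z$ does not d-separate $X$ from $Y$. Meek [14] proved that almost all Bayesian networks on $D$ with the given domains are faithful. Embed one of them as in Section 3.1. Evaluated at singletons, (4) becomes ordinary conditional independence, which fails. So (4) is a nontrivial polynomial condition and holds only on a null set. ∎

One natural family has no exceptional parameters at all. Call a network *uniformly discounted* if, for some common $\delta\in(0,1)$, each node $v$ draws $\Xi$ with probability $\delta$ and otherwise draws the graph of a random function $f_v$ of its parents. An edge $u\to v$ is *effective* if $f_v$ depends on $x_u$ with positive probability. Other edges can be deleted without changing $Q$.

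Every Bayesian network gives such a network by embedding and discounting, however unfaithful it may be. The common rate plays a part similar to that of the common variance in [15].

**Theorem 7.** Every uniformly discounted network whose edges are effective is rigid.

**Proof.** The network is non-dogmatic. Let $W$ be ancestral and let $\mathrm{Rem}(i,P,W)$ hold. If $i$ has no child in $W$, the conditional is $K_i$. Effectiveness then gives $\mathrm{pa}(i)\subseteq P$.

Suppose $i$ has a child in $W$, and let $j$ be its first child in a topological order of $W$. Remove the nodes after $j$, starting from the last. By Theorem 2, $i$ stays removable. So we may assume that $j$ is last.

Then $U=W-i-j$ is ancestral and $Q_W=Q_UK_iK_j$. Cancelling $Q_U$ in the removability equation gives

$$K_iK_j=(K_iK_j)^{\downarrow V-i}\,K\tag{8}$$

for a proper conditional $K$ for $i$.

Fix a configuration $w$ of $V-i-j$ for which $f=f_j(w,\cdot)$ is nonconstant with probability $p>0$. Let $Z\sim K_iK_j$ and fix $y\in\Xi_j$. Let $Y$ be the set of values of $x_j$ that occur in $Z$ together with $w$. Let $E$ be the event that $(w,x_i,y)\in Z$ for all $x_i$.

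By (8) and (3), we may realize $Z$ as $G\cap R$, where $G=Z^{\downarrow V-i}$ and $R\sim K$ is independent of $G$. The set $Y$ is determined by $G$. The event $E$ is the intersection of $\{y\in Y\}$ with an event determined by $R$. Therefore

$$\Pr(E,\ Y=\{y\})\,\Pr(y\in Y)=\Pr(E)\,\Pr(Y=\{y\}).\tag{9}$$

Put $\bar\delta=1-\delta$, $c_y=\Pr(f\equiv y)$, $u_y=\Pr(y\in\operatorname{im}f)$ and $t_y=\Pr(f(f_i(w))=y)$. Both domains have at least two elements, so the definition of the network gives

$$\Pr(E,\ Y=\{y\})=\delta\bar\delta c_y,\qquad\Pr(y\in Y)=\delta+\bar\delta(\delta u_y+\bar\delta t_y),$$

$$\Pr(E)=\delta(\delta+\bar\delta c_y),\qquad\Pr(Y=\{y\})=\bar\delta(\delta c_y+\bar\delta t_y).$$

With these values, (9) reduces to $t_y-c_y=c_y(u_y-c_y)$.

Now $\sum_yt_y=1$, $\sum_yc_y=1-p$ and $u_y-c_y\le p$. Summing over $y$ gives $p\le(1-p)p$, which contradicts $p>0$. ∎

It remains to pass from marginals to data. Let $Q$ be non-dogmatic, $k\ge1$ and $\Gamma_k\ne\emptyset$. For a reachable set $W$ and a pair $(i,P)$ within it with $|P|\le k$, put

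$$e(i,P,W)=\max\big\{|\Delta_A(i,P,(P\cup T)+i)|\ :\ T\subseteq W-i,\ |T|\le k,\ A\ne\emptyset\big\}.$$

By Theorems 1 and 3, this number vanishes exactly for the permitted pairs. Let $\gamma(Q)$ be its least positive value, or $1$ if there is none. The *empirical algorithm* with threshold $\gamma$ replaces probabilities by frequencies and accepts a pair when the estimate of $e$ is below $\gamma/2$.

**Theorem 8.** Let $0<\beta<1$.

(a) Let $0<\gamma\le\gamma(Q)$, and let the sample size satisfy

$$N\ge32\gamma^{-2}\big(d^{2k+1}\ln2+(2k+1)\ln n+\ln(8/\beta)\big).$$

With probability at least $1-\beta$, the empirical algorithm makes the same decisions as the exact one. In particular, it returns a member of $\Gamma_k$.

(b) Let $D$ be any dag with at most $k$ parents per node, with uniformly random conditionals. Put $\mu=(k+2)2^{d^{k+1}}$. With probability at least $1-\beta$,

$$\gamma(Q)\ge\gamma_0:=\frac1{16}\left(\frac{\beta}{4\mu n^{k+2}}\right)^{2k+4}.$$

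So, for fixed $k$ and $d$, the minimal version recovers $D$ with probability at least $1-2\beta$, using a number of samples and operations polynomial in $n/\beta$. It reads only projections of the data on at most $2k+1$ variables.

**Proof.** (a) At most $4n^{2k+1}2^{d^{2k+1}}$ probabilities occur in the tests. By Hoeffding's inequality, each is misestimated by $\gamma/8$ or more with probability at most $2\exp(-N\gamma^2/32)$. So with probability at least $1-\beta$ none is. Every $\Delta_A$ is then estimated with error below $\gamma/2$, and every decision is correct.

(b) We use the Brudnyi-Ganzburg inequality [1]. Let $g$ be a polynomial of degree at most $r$ on a convex body of dimension at most $\mu$. If a measurable subset $E$ has relative volume $\lambda>0$, then

$$\sup|g|\le(4\mu/\lambda)^r\sup_E|g|.$$

Take a critical triple with $|P|\le k$ and fix the conditionals outside $S$. Apply the inequality to the polynomial $g$ of (∗), with $r=2k+4$ and $E=\{|g|\le\gamma_0\}$. This gives

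$$\Pr(|g|\le\gamma_0)\le4\mu(16\gamma_0)^{1/r}=\beta/n^{k+2}.$$

There are at most $n^{k+2}$ such triples. So with probability at least $1-\beta$, all of them have $|g|>\gamma_0$.

The network is almost surely rigid, so every reachable $W$ is ancestral. Each pair $(i,P)$ that is not permitted at $W$ then belongs to a critical triple with $j\in W$. Taking $T=\{j\}$ gives $e(i,P,W)>\gamma_0$. ∎

## 6 When the Assumptions Fail

### 6.1 Hidden Variables

For $U\subseteq V$, the *latent projection* $D[U]$ (cf. [22]) is the following graph on $U$. It has an edge $u\to v$ if $D$ contains a directed path from $u$ to $v$ with no inner node in $U$. For $u\ne v$, it has an edge $u\leftrightarrow v$ if some $h\notin U$ has such paths to both $u$ and $v$.

**Theorem 9.** For almost all proper networks on $D$ and all $U\subseteq V$, the statement $\mathrm{Rem}(i,P,U)$ holds iff, in $D[U]$, the node $i$ has no child, meets no edge $\leftrightarrow$, and has all its parents in $P$.

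**Proof.** *Sufficiency.* Let $H$ be the set of nodes outside $U$ that reach $i$ by a directed path with no inner node in $U$. Let $B$ be the least ancestral set containing $U$, and put $B'=B\setminus(H+i)$.

We claim that $B'$ is ancestral. Suppose some $v\in B'$ has a parent in $H+i$. Follow a directed path from $v$ to its first node $u$ in $U$, allowing $u=v$. If $u=i$, then $v\in H+i$. If $u\ne i$, then $D[U]$ contains $i\to u$ or $i\leftrightarrow u$. Both cases are impossible.

So $Q_B=Q_{B'}N$, where $N=\prod_{v\in H+i}K_v$. All parents of nodes in $H+i$ lie in $H\cup P$. Marginalizing out $H+i$ in reverse topological order turns $N$ into $1$. Hence $K=N^{\downarrow V\setminus H}$ is a proper conditional for $i$ given $P$. Rule (2) gives first $Q_{B\setminus H}=Q_{B'}K$, and then $Q_U=Q_{U-i}K$.

*Necessity.* For each violation of the graphical condition, it suffices to find one network on which some $\Delta_A(i,P,U)$ is nonzero. That polynomial is then nonzero almost everywhere. Conditionals not mentioned below are vacuous.

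Suppose $j\to i$ in $D[U]$ and $j\notin P$. Let each node after $j$ on the corresponding path copy its predecessor. Then $F^{\downarrow U}$ is as in Theorem 5(a).

Suppose $i\to j$ or $i\leftrightarrow j$ in $D[U]$. Then some node $h$ has directed paths to $i$ and to $j$ that share only $h$ and meet $U$ only in $\{i,j\}$. In the first case take $h=i$. In the second, take the last node of one defining path that lies on the other.

Restrict $x_h$ to $\{0\}$ or to $\{0,1\}$ with equal probabilities. Let every other node on the two paths copy its predecessor, except that $j$ draws $\Xi$ instead with probability $1/2$. Then $F^{\downarrow U}$ is as in Theorem 5(b). ∎

Suppose that only $O\subseteq V$ is observed, and run the minimal algorithm on $Q_O$ with no parent bound. If $i$ has no child in $D[U]$, no directed path leads from $i$ to $U-i$. So $D[U-i]$ is $D[U]$ with $i$ deleted.

By Theorem 9, for almost all networks the algorithm therefore leaves exactly the endpoints of the edges $\leftrightarrow$ and their ancestors in $D[O]$. Every other node receives its parents in $D[O]$. Thus **the run succeeds iff $D[O]$ records no hidden common cause, and it then returns $D[O]$**. This holds even with only two observed variables.

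### 6.2 The Role of the Hypotheses

*Unfaithful networks.* Let $n=k+1\ge3$. Let $F$ be $\Xi$, or $\Xi$ minus one fixed point, with equal probabilities. Every marginal on at most $k$ variables is vacuous, but $Q\ne1$. Principle I deletes all edges, and no dag satisfies Principle III.

The removal algorithm succeeds, since any one node may be made the child of all the others. This example also shows that uniqueness can fail on the null set of Theorem 6, and that marginals of $k$ variables cannot suffice in Theorem 4(c).

*Dogmatic belief functions.* If $F$ is always a single point, $\mathrm{Rem}(i,P,W)$ says that $x_i$ is independent of the rest of $W$ given $x_P$. Take six variables with values $\pm1$ and probability proportional to

$$\exp\Big(b_2b_3+\sum_{r,s=1}^3a_rb_s\Big).$$

A dag with at most three parents per node carries this law. It is complete on the $b$'s, and each $a_r$ is a child of all three $b$'s.

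The node $b_1$ is removable with parents $a_1,a_2,a_3$. Summing it out produces the factor

$$\cosh(a_1+a_2+a_3)\propto\exp\big(J(a_1a_2+a_1a_3+a_2a_3)\big),\qquad e^{4J}=\cosh3/\cosh1>1.$$

All ten pairs of the remaining five variables now interact. Each of them needs four parents, so the run with $k=3$ fails. Theorems 2 and 4 are therefore false without the assumption $Q(\Xi)>0$.

*Improper conditionals.* If negative masses are allowed, the quotients $Q_W/Q_{W-i}$ factorize every non-dogmatic $Q$ along every complete dag. No direction is then forced, so properness is essential for uniqueness.

Our results consequently do not cover all the networks of [10]. In particular, they need data that record relations between variables. In a non-dogmatic proper network, every focal set of $K_v$ is focal for $Q$. If all focal sets of $Q$ are Cartesian products, as under the composite measurement of [10], each $K_v$ therefore lives on $\{v\}$, and the variables are independent.

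## 7 Summary and Outlook

For non-dogmatic belief functions, one removal principle generates all proper networks, with no faithfulness assumption and no backtracking. With a bounded number of parents it needs only marginals of bounded size. For almost all conditionals it orients every edge and detects hidden common causes. For uniformly discounted networks it orients every effective edge without exception.

Two questions remain open. The marginal size needed in Theorem 4(c) lies between $k+1$ and $2k+1$, and we have not determined it. Also, the sample bound of Theorem 8(a) depends on $\gamma(Q)$. We do not know whether an approximately correct network can always be found in polynomial time without such a margin.
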